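# THE BEST APPROXIMATION OF A SKEWED STATISTIC BY A MIXTURE OF k NORMAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Summary.** Let a statistic have Edgeworth expansions of all orders, with a nonzero leading skewness coefficient. For each fixed $k$, the best uniform approximation of its distribution function by a mixture of $k$ normal laws has error of exact order $n^{-(2k+1)/6}$. This order is attained with a common variance, and unequal variances cannot improve it. For symmetric expansions the order is $n^{-(k+1)/2}$ when the leading kurtosis coefficient is negative and $n^{-k}$ when it is positive. For sums of i.i.d. vectors with four moments, under Cramér's condition, we find the least number of components that gives an error $o(n^{-1/2})$.

## 1. Introduction

The normal approximation of a statistic $T_n$ usually has an error of order $n^{-1/2}$, caused by skewness. An Edgeworth expansion removes this error, but need not be a distribution function. Hall [4] used a $\chi^2$-law instead. Kollo, Traat and Vilismäe [8] proposed a mixture of two normal laws with a common variance, fitted by four cumulants. For the sample variance they found it better than the normal limit and worse than the Edgeworth expansion with one correction term. We ask how much can be gained by any other fitting rule, by unequal variances, or by more components.

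A *$k$-mixture* is a distribution function
$$G(x)=\sum_{i=1}^k p_i\Phi\Big(\frac{x-a_i}{\sigma_i}\Big),\qquad p_i\ge0,\quad \sum p_i=1,\quad \sigma_i>0,$$
where $\Phi$ is the standard normal distribution function, with density $\varphi$. Put
$$\Delta_k(F)=\inf_G\|F-G\|,$$
where $\|\cdot\|$ is the supremum norm and $G$ runs over all $k$-mixtures, with no bounds on the parameters.

Let $F_n$ be the distribution function of $T_n$, and let $D=d/dx$. We assume that for every $r$, uniformly on the line,
$$F_n=\Phi+\sum_{j=1}^r n^{-j/2}P_j(-D)\Phi+o(n^{-r/2}),\qquad 1+\sum_{j\ge1}z^jP_j(t)=\exp\sum_{j\ge1}z^jQ_j(t). \tag{1}$$
Here $Q_j$ is a real polynomial of degree at most $j+2$ with $Q_j(0)=0$. Write $\gamma_3=Q_1'''(0)$ and $\gamma_4=Q_2^{(4)}(0)$.

Condition (1) holds for standardized sums of i.i.d. variables that have all moments and satisfy Cramér's condition. Then $Q_j(t)=\gamma_{j+2}t^{j+2}/(j+2)!$, where $\gamma_j$ is the $j$-th cumulant of a standardized summand. Under the usual conditions it also holds for smooth functions of sample means [5, Ch. 2].

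**Theorem 1.** *Let (1) hold with $\gamma_3\neq0$. For every fixed $k\ge1$,*
$$\Delta_k(F_n)\asymp n^{-(2k+1)/6}\qquad(n\to\infty).$$
*This order is attained by mixtures with a common variance.*

A $k$-mixture has $3k-1$ parameters, and a count of moment equations would suggest the order $n^{-k/2}$. Theorem 1 shows that the $k-1$ additional variances do not change the exponent at all. In particular, the order $n^{-5/6}$ of the mixture in [8] is the best possible with two components. Three components are necessary and sufficient for an error $O(n^{-1})$.

Without skewness, the answer depends on the sign of the kurtosis.

**Theorem 2.** *Let (1) hold with $Q_1=0$ and all $Q_j$ even, as it does for symmetric summands. Fix $k\ge1$.*

*a) If $\gamma_4<0$, then $\Delta_k(F_n)\asymp n^{-(k+1)/2}$, and this order is attained with a common variance.*

*b) If $\gamma_4>0$, then $\Delta_k(F_n)\asymp n^{-k}$, and this order is attained with a common mean.*

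One motive for mixtures in [8] was their use for vector statistics. That case is treated in Theorem 3, Section 7.

The upper bounds use Gauss quadrature and Lindsay's method of moments [9]. The main new results are the lower bounds in Theorems 1 and 2a. Ma, Wu and Yang [10] obtained lower bounds for approximation by finite location mixtures, but there the component variance is prescribed and the order of the mixture grows. For unequal variances, Ho and Nguyen [6] studied the moment equations that arise when the target is itself normal.

The closest argument is that of Kalai, Moitra and Valiant [7]. They count the crossings of two finite mixtures by introducing the components one at a time into the heat flow. We borrow this idea, but our comparison function is not a mixture. It is a signed solution of the heat equation with infinitely many zeros, and its first negative lobe screens off the remaining ones.

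## 2. Rescaling of the expansion

We distinguish three cases. In Theorem 1 we may assume $\gamma_3>0$, changing the sign of $T_n$ if necessary.

| Case | Condition | $\varepsilon=\varepsilon_n$ | $K(t)$ |
|---|---|---|---|
| A | $\gamma_3>0$ | $(\gamma_3/2)^{1/3}n^{-1/6}$ | $e^{t^3/3}$ |
| B | symmetric, $\gamma_4<0$ | $(-\gamma_4/24)^{1/4}n^{-1/4}$ | $e^{-t^4}$ |
| C | symmetric, $\gamma_4>0$ | $(\gamma_4/24)^{1/4}n^{-1/4}$ | $e^{t^4}$ |

Put $\mu_j=K^{(j)}(0)$. We shall use uniform expansions of the form
$$F=\sum_{j=0}^N\frac{m_j\varepsilon^j}{j!}(-D)^j\Phi+O(\varepsilon^{N+1}),\qquad m_0=1. \tag{2}$$
The function $(-D)^j\Phi$ has derivative $H_j\varphi$, where $H_j$ is the monic Hermite polynomial. Its Fourier–Stieltjes transform is $(i\xi)^je^{-\xi^2/2}$.

**Lemma 1.** *a) For every $N\ge1$, $F_n$ has the form (2) with coefficients $m_j(n)\to\mu_j$. In cases B and C the odd coefficients vanish.*

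*b) Let $M$ be entire, with $M(0)=1$ and $|M^{(N+1)}(i\xi)|\le Ce^{C\xi^2}$ for real $\xi$. Let $F$ be the indefinite integral, from $-\infty$, of an integrable function with Fourier transform $e^{-\xi^2/2}M(i\varepsilon\xi)$. Then (2) holds as $\varepsilon\to0$, with $m_j=M^{(j)}(0)$ and a remainder bound depending only on $C$ and $N$.*

**Proof.** a) The polynomial $n^{-j/2}Q_j(t/\varepsilon)$ tends coefficientwise to $\log K(t)$ for $j=1$ in case A, and for $j=2$ in cases B and C. For all other $j$ it tends to zero. Hence $1+\sum_{j\le N}n^{-j/2}P_j(t/\varepsilon)$ tends to a polynomial agreeing with $K$ through degree $N$. Apply (1) with $r=N$. The terms of degree greater than $N$ contribute $O(\varepsilon^{N+1})$.

b) By Taylor's formula and Fourier inversion, the remainder is at most
$$C\varepsilon^{N+1}\int|\xi|^N\exp\{-\xi^2/2+C\varepsilon^2\xi^2\}\,d\xi.\qquad\square$$

We also recall the *Gauss quadrature*. Let $L$ be a linear functional on the polynomials of degree at most $2r-1$, with $L(P^2)>0$ for every nonzero $P$ of degree less than $r$. Then $L$ is integration against a positive measure with $r$ atoms. The atoms are the zeros of the orthogonal polynomial of degree $r$, and the measure depends continuously on $L$.

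## 3. Sign changes and the heat equation

Let $I$ be an interval $[\alpha,\infty)$ or $[\alpha,\beta]$. A function $f$ has *$r$ humps* on $I$ if there are points $x_1<y_1<\dots<x_r<y_r$ of $I$ with
$$f(x_j)<0<f(y_j).$$
When $I$ is compact, we also require a point $x_{r+1}>y_r$ of $I$ with $f(x_{r+1})<0$. Let $h(f)$ be the supremum of such $r$, and put $h(f)=0$ if there is no hump.

Let $v(x,s)$ be a smooth solution of $v_s=\frac12v_{xx}$ in the plane. For $s_0\le s\le S$ let $I_s$ be nondegenerate intervals of one of the two types, with continuous end points. We assume that

- $v(\cdot,s)\le0$ at the finite ends of $I_s$;
- if the intervals are unbounded, then $v(x,s)\to0$ as $x\to+\infty$, uniformly in $s\in[s_0,S]$.

Humps at time $s$ are counted on $I_s$. Denote the density of $N(0,s)$ by $\varphi_s$.

**Lemma 2.** *Let $p_i>0$, $s_i<S$ and $s_i\ne s_0$ for $1\le i\le k$. Put*
$$g(x)=\sum_{i=1}^kp_i\varphi_{S-s_i}(x-a_i),\qquad g_0(x)=\sum_{i:\,s_i<s_0}p_i\varphi_{s_0-s_i}(x-a_i).$$
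*Then*
$$h\big(g-v(\cdot,S)\big)\le h\big(g_0-v(\cdot,s_0)\big)+\#\{i:s_i>s_0\}.$$

**Proof.** 1) We first prove a form of Sturm's principle, by the classical path argument (cf. [12]). Let $w$ be the heat evolution, over $[s',s'']\subset[s_0,S]$, of a continuous nonnegative function vanishing at infinity. Put $u=w-v$. We claim that
$$h(u(\cdot,s''))\le h(u(\cdot,s')). \tag{3}$$

Fix points giving $r$ humps at time $s''$, and choose $c>0$ with $|u|\ge2c$ at all of them. Consider the region $\{(x,s):x\in I_s,\ s'\le s\le s''\}$. If it is unbounded, cut it by a distant vertical line on which $|u|<c$. The result is a topological rectangle. We have $u\ge0$ on its sides, except possibly on the cut.

Let $W$ be the component of $\{|u|>c\}$ containing one of the chosen points. Then $W$ meets the bottom or a side. Otherwise, for small $\eta>0$, the function $|u|-\eta(s-s')$ would attain its maximum over $\overline W$ at a point of $W$. There $|u|_s-\frac12|u|_{xx}\ge\eta$, contrary to the heat equation.

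A negative component cannot meet a side. So each $x_j$ is joined to the bottom by a path on which $u<0$. The component of $y_j$ cannot reach the left side without crossing the path from $x_j$. It cannot reach the right side either, because of the path from $x_{j+1}$ or the choice of the cut. So $y_j$ is joined to the bottom by a path on which $u>0$.

Paths of opposite signs are disjoint, so their lower ends come in the same order as their upper ends. This proves (3).

2) Suppose $g-v(\cdot,S)$ has $r$ humps. This involves finitely many strict inequalities, so we may perturb the times $s_i>s_0$ to make them distinct.

Start with $w=g_0$ at time $s_0$ and let $w$ evolve by the heat equation. At each time $s_i>s_0$ we add a function $b_i$, defined as follows. Extend $v(\cdot,s_i)$ from $I_{s_i}$ to a bounded continuous function on the line, and let $f$ be $w(\cdot,s_i)$ minus this extension. For a large parameter $\ell$ put
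$$\Theta(x)=c_i-\ell|x-a_i|,\qquad b_i=(\Theta-f)_+,$$
and choose $c_i$ so that $\int b_i=p_i$. This is possible by continuity.

The addition replaces $w-v$ on $I_{s_i}$ by $\max(f,\Theta)$. If this function has a system of humps, the interval $\{\Theta>0\}$ contains none of its points $x_j$, and hence at most one $y_j$. Deleting that $y_j$ and the preceding $x_j$ leaves a system of humps for $f$. Thus each addition raises $h$ by at most one. By (3), $h$ does not increase between additions.

3) Since the times are distinct, $|f|\le C$ with $C$ independent of $\ell$. From $p_i\ge(c_i-C)_+^2/\ell$ we see that $b_i$ is supported in
$$|x-a_i|\le\big(2C+\sqrt{p_i\ell}\,\big)/\ell.$$
Hence $w(\cdot,S)\to g$ pointwise as $\ell\to\infty$. For large $\ell$ the function $w(\cdot,S)-v(\cdot,S)$ therefore has $r$ humps, and the lemma follows from 2). $\square$

## 4. Two comparison functions

In cases A and B put, respectively,
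$$U(x,s)=e^{sx/2+s^3/12}\,\mathrm{Ai}(x+s^2/4),\qquad U(x,s)=\frac1{2\pi}\int e^{-i\xi x-\xi^4-s\xi^2/2}\,d\xi .$$
The first function is the heat analogue of the Airy packet of [1]. Both solve the heat equation for all real $x$ and $s$. For $s>0$ both are integrable in $x$, and
$$\int U(x,s)e^{i\xi x}dx=K(i\xi)e^{-s\xi^2/2}. \tag{4}$$
In case A this follows from the formula $\int\mathrm{Ai}(x)e^{tx}dx=e^{t^3/3}$, valid for $\operatorname{Re}t>0$.

For a probability measure $\rho$ with compact support, write
$$v_\rho(x,s)=\int U(x-y,s)\,\rho(dy).$$

**Lemma 3.** *For each $k$ there are $\delta>0$ and intervals $I_S$, $S>0$, unbounded in case A and compact in case B, with the following properties.*

*a) For every $R$, the interval $I_S$ contains $[-R\sqrt S,R\sqrt S]$ when $S$ is large.*

*b) If $\rho$ is supported in $[-\delta,\delta]$ and $g$ is the density of a $k$-mixture, then $g-v_\rho(\cdot,S)$ has at most $k$ humps on $I_S$.*

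**Proof.** Write the variances of $g$ as $S-s_i$. The times $s_i$ may be negative.

*Case A.* Let $z$ be the largest zero of $\mathrm{Ai}$. Choose $\delta$ so that $\mathrm{Ai}'>0$ on $[z-3\delta,z+3\delta]$, and put
$$I_s=[\,z-2\delta-s^2/4,\ \infty).$$
Property a) is clear.

Up to a positive factor, $v_\rho(x,s)$ equals $J(x+s^2/4)$, where
$$J(x)=\int e^{-sy/2}\mathrm{Ai}(x-y)\,\rho(dy).$$
The function $J$ is negative at $z-2\delta$, increasing on $[z-2\delta,z+2\delta]$, and positive from $z+2\delta$ onwards. Also $\mathrm{Ai}$ decays faster than exponentially at $+\infty$. So $v_\rho$ satisfies the assumptions of Section 3 on every bounded time interval, and $-v_\rho(\cdot,s)$ has no hump on $I_s$.

Apply Lemma 2 with $s_0$ smaller than all $s_i$, so that $g_0=0$. This gives b).

*Case B.* We use Pólya's theorem [11]: for every real $b$, the entire function $\int e^{-\xi^4+b\xi^2+i\xi x}d\xi$ has only real zeros. The function $U(\cdot,s)$ is even, has order at most $4/3$, is positive at $0$, and tends to zero along the real axis. By Hadamard's theorem it is an infinite product
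$$U(x,s)=U(0,s)\prod_{l\ge1}\big(1-x^2/z_l(s)^2\big),\qquad 0<z_1\le z_2\le\dots$$
Integration by parts gives, with primes denoting derivatives in $x$,
$$4U'''-sU'=xU. \tag{5}$$

1) *The zeros are simple.* A triple zero would force $U(\cdot,s)\equiv0$ by (5). At a double zero $z$ we would have, as $\eta\downarrow0$,
$$\eta^{-1}U(z+\zeta\sqrt\eta,\,s+\eta)\to\tfrac12U''(z,s)(\zeta^2+1),$$
locally uniformly in complex $\zeta$. By Hurwitz's theorem $U(\cdot,s+\eta)$ would then have nonreal zeros. (This argument, and the study of the motion of zeros, follow [3].) Thus each $z_l(s)$ is a smooth function on the whole line.

2) *The first negative lobe does not close up.* Write $U=(x-z_j)W$, and let $\Gamma_j=\sum(z_j-\zeta)^{-2}$, summed over all zeros $\zeta\ne z_j$. At $x=z_j$,
$$\dot z_j=-\frac{U''}{2U'}=-\frac{W'}{W},\qquad \frac{s}{12}=\frac{W''}{W}=\Big(\frac{W'}W\Big)^2-\Gamma_j,$$
where the second formula uses (5). Hence $\dot z_j^{\,2}=s/12+\Gamma_j$.

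For $s\ge0$ the derivative $\dot z_j$ therefore has a constant sign. It cannot be negative, since $z_j$ would then reach zero. So
$$\dot z_j=\sqrt{s/12+\Gamma_j},\qquad z_1(s)\ge s^{3/2}/\sqrt{27}\qquad(s\ge0). \tag{6}$$

For $l\ge3$ the function $(z_l-x)^{-2}+(z_l+x)^{-2}$ increases on $[0,z_l)$. Comparing the remaining terms, we get
$$\Gamma_2-\Gamma_1\ge\frac1{4z_2^2}-\frac1{4z_1^2}\ge-\frac{z_2-z_1}{2z_1^3}.$$
For $s\ge1$ we have $\dot z_1+\dot z_2>1/2$, and therefore
$$\frac d{ds}\log(z_2-z_1)=\frac{\Gamma_2-\Gamma_1}{(z_2-z_1)(\dot z_1+\dot z_2)}\ge-z_1^{-3}.$$
The right side is integrable on $[1,\infty)$ by (6). Thus $z_2-z_1$ is bounded away from zero on every half-line $[s_*,\infty)$.

3) *Choice of $\delta$.* Put $\beta=(z_1+z_2)/2$ and $I_s=[-\beta(s),\beta(s)]$. Property a) follows from (6). Define
$$\theta_0=0,\qquad d_i=z_1(\theta_i)^2,\qquad\theta_{i+1}=\theta_i-d_i\qquad(0\le i\le k).$$
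Since $U<0$ between $z_1$ and $z_2$, step 2) shows that, for small $\delta$, $v_\rho<0$ at the ends of $I_s$ for all $s\ge\theta_k$.

At time $\theta_i$ the product formula gives $(\log U)''\le-2/d_i$ on $(-z_1,z_1)$. Consequently
$$UU''-U'^2+U^2/d_i<0\quad\text{on }[-z_1,z_1],$$
including the end points, because the zeros are simple. As $\delta\to0$, $v_\rho(\cdot,\theta_i)$ tends to $U(\cdot,\theta_i)$ in $C^2(I_{\theta_i})$, uniformly in $\rho$. Decreasing $\delta$, we obtain for every $i\le k$:

(∗) the set $\{x\in I_{\theta_i}:v_\rho(x,\theta_i)>0\}$ is an interval, and $(\log v_\rho)''<-1/d_i$ on it.

4) *Conclusion.* One of the $k+1$ intervals $(\theta_{i+1},\theta_i]$ contains none of the times $s_1,\dots,s_k$. Apply Lemma 2 with $s_0=\theta_i$.

Every component of $g_0$ has variance at least $d_i$. Sums of log-convex functions are log-convex, so either $g_0=0$ or $g_0(x)e^{x^2/(2d_i)}$ is log-convex. In both cases (∗) shows that $\{g_0<v_\rho(\cdot,s_0)\}\cap I_{s_0}$ is an interval. Hence $g_0-v_\rho(\cdot,s_0)$ has no hump, and b) follows. $\square$

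## 5. The lower bound

The next lemma is slightly stronger than the lower bounds require. The extra strength will be used in Section 6.

**Lemma 4.** *Put $N=2k+1$, $\omega=1$ in case A, and $N=2k+2$, $\omega=-1$ in case B. Let functions $F_\varepsilon$ have the form (2) along a sequence $\varepsilon\to0$, with*
$$m_j(\varepsilon)\to\mu_j\quad(j<N),\qquad m_N(\varepsilon)\to\mu_N+\omega b,\quad b\ge0.$$
*Then $\liminf\varepsilon^{-N}\Delta_k(F_\varepsilon)>0$.*

**Proof.** Take $\delta$ from Lemma 3. Choose $\tau>0$ so small that the $(N+1)$-point Gauss quadrature of $N(0,\tau)$ has its atoms in $[-\delta,\delta]$. For a signed measure $\rho$ on these atoms put
$$M_\rho(t)=K(t)e^{-\tau t^2/2}\int e^{ty}\rho(dy).$$
The map from the weights of $\rho$ to $(M_\rho^{(j)}(0))_{j=0}^N$ is linear and bijective, being a Vandermonde map followed by a unitriangular one. It sends the quadrature weights, which are positive, to $(\mu_j)_{j=0}^N$.

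Hence there is $c>0$ such that, for all small $\varepsilon$, some probability measure $\rho=\rho_\varepsilon$ on these atoms satisfies
$$M_\rho^{(j)}(0)=m_j(\varepsilon)\quad(j<N),\qquad M_\rho^{(N)}(0)=\mu_N-\omega c.$$
Put
$$S=\varepsilon^{-2}-\tau,\qquad V(x)=\int_{-\infty}^{x/\varepsilon}v_\rho(y,S)\,dy.$$
By (4), the Fourier–Stieltjes transform of $V$ is $e^{-\xi^2/2}M_\rho(i\varepsilon\xi)$. Lemma 1b gives
$$F_\varepsilon-V=\frac{\omega(b+c)}{N!}\,\varepsilon^N(-D)^N\Phi+o(\varepsilon^N). \tag{7}$$

Fix points $t_0<\dots<t_{N+1}$, where $t_1,\dots,t_N$ are the zeros of $H_N$. The increments of $(-D)^N\Phi$ over the $N+1$ intervals between them are nonzero and alternate in sign. The last is positive.

Suppose that a $k$-mixture $G$ satisfies $\|G-F_\varepsilon\|\le c'\varepsilon^N$, where $c'>0$ is a sufficiently small constant. For small $\varepsilon$, (7) shows that the increments of $G-V$ also alternate, the last having sign $\omega$. By the mean value theorem,
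$$\varepsilon G'(\varepsilon y)-v_\rho(y,S)$$
takes these $N+1$ signs at successive points of $[t_0/\varepsilon,t_{N+1}/\varepsilon]$. This interval lies in $I_S$ by Lemma 3a.

In both cases the signs form $k+1$ humps. But $\varepsilon G'(\varepsilon y)$ is the density of a $k$-mixture, which contradicts Lemma 3b. $\square$

## 6. Proofs of Theorems 1 and 2

**Cases A and B.** The lower bounds follow from Lemma 1a and Lemma 4 with $b=0$. For the upper bounds we use the construction of [9]. We must check that it does not degenerate in the limit.

Let $m=(m_0,\dots,m_{2k})$ with $m_0=1$. For real $\lambda$ define a linear functional on the polynomials of degree at most $2k$ by
$$L_\lambda(x^j)=\frac{d^j}{dt^j}\Big(e^{\lambda t^2/2}\sum_l\frac{m_lt^l}{l!}\Big)\Big|_{t=0}.$$
Consider the quadratic form $L_\lambda(P^2)$, $\deg P\le k$. It takes negative values when $m_2+\lambda<0$. It is positive definite for large $\lambda$, since after rescaling $x$ it tends to the form of the standard normal law.

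If the form is nonnegative at $\lambda$, then it is positive definite at every $\lambda'>\lambda$. Indeed,
$$L_{\lambda'}(P^2)=\int L_\lambda\big(P(\cdot+y)^2\big)\,\varphi_{\lambda'-\lambda}(y)\,dy,$$
and for $P\neq0$ the first factor is a nonzero nonnegative polynomial in $y$.

Thus there is exactly one value $\lambda=\lambda(m)$ at which the form is nonnegative and singular. It depends continuously on $m$, because positive definiteness and the existence of a negative value are both open conditions.

Write $L=L_{\lambda(m)}$, and let $P$ be monic of least degree $r$ with $L(P^2)=0$. Then $1\le r\le k$. By the Cauchy–Schwarz inequality, $P$ is orthogonal to all polynomials of degree at most $k$. So the $r$-point Gauss quadrature $\nu$ of $L$ has its atoms at the zeros of $P$. It agrees with $L$ through degree $2r$, since both annihilate $P^2$. Put
$$M(t)=e^{-\lambda t^2/2}\int e^{ty}\nu(dy),\qquad G_\varepsilon(x)=\int\Phi\Big(\frac{x-\varepsilon y}{\sqrt{1-\lambda\varepsilon^2}}\Big)\nu(dy). \tag{8}$$
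For small $\varepsilon$, $G_\varepsilon$ is an $r$-mixture with transform $e^{-\xi^2/2}M(i\varepsilon\xi)$. Also $M^{(j)}(0)=m_j$ for $j\le2r$.

We show that $r=k$ when $m=(\mu_0,\dots,\mu_{2k})$. If $r<k$, then
$$L(x^{r+1}P)=0=\int x^{r+1}P\,d\nu,\qquad L(x^2P^2)\ge0=\int x^2P^2\,d\nu.$$
Therefore $M^{(2r+1)}(0)=\mu_{2r+1}$ and $M^{(2r+2)}(0)\le\mu_{2r+2}$. In both cases Lemma 4, with $r$ in place of $k$, applies to $F_\varepsilon=G_\varepsilon$. It gives $\Delta_r(G_\varepsilon)>0$, which is absurd.

By continuity, $r=k$ for all $m$ near this point, and $\lambda$ and $\nu$ vary continuously there. Take $m_j=m_j(n)$ in (8). Lemma 1 gives
$$\|F_n-G_\varepsilon\|=O(\varepsilon^{2k+1}).$$
In case B the odd $m_j(n)$ vanish, so $\nu$ is symmetric and $M$ is even. The terms of order $2k+1$ then agree too, and the error is $O(\varepsilon^{2k+2})$. This proves Theorems 1 and 2a. $\square$

**Case C.** Use Lemma 1a with $N=4k$, and define $q_j(n)$ by
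$$\sum_{j=0}^{2k}m_{2j}(n)\frac{t^{2j}}{(2j)!}=\sum_{j=0}^{2k}q_j(n)\frac{(t^2/2)^j}{j!}.$$
Since $K(t)=\exp\{4(t^2/2)^2\}$, the $q_j(n)$ tend to the moments of $N(0,8)$.

For large $n$ let $\nu_n$ be the $k$-point Gauss quadrature of $q_0(n),\dots,q_{2k-1}(n)$. It converges to that of $N(0,8)$, and
$$q_{2k}(n)-\int y^{2k}d\nu_n\to k!\,8^k>0.$$
By Lemma 1, the $k$-mixture $G^*(x)=\int\Phi\big(x/\sqrt{1+\varepsilon^2y}\,\big)\,\nu_n(dy)$ satisfies
$$F_n-G^*=c\,\varepsilon^{4k}(-D)^{4k}\Phi+o(\varepsilon^{4k}),\qquad c>0.$$
This gives the upper bound.

Suppose a $k$-mixture $G$ were within $c'\varepsilon^{4k}$ of $F_n$, for a small constant $c'$. The increment argument of Lemma 4 would give $4k$ sign changes of $(G-G^*)'$. However, a nontrivial linear combination of $l$ normal densities with distinct variances has at most $2l-2$ zeros [7]. By perturbation, any combination of $2k$ normal densities has at most $4k-2$ sign changes. This contradiction proves Theorem 2b. $\square$

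## 7. The multivariate case

Let $X_1,X_2,\dots$ be i.i.d. vectors in $\mathbb R^d$ with mean zero, identity covariance and finite fourth moments, satisfying Cramér's condition. Let $\Delta_{k,d}(n)$ be the distance from the law of $n^{-1/2}(X_1+\dots+X_n)$ to the class of mixtures of $k$ nonsingular normal laws. The distance is measured uniformly over convex Borel sets.

Put $C(\theta)=\mathsf E\langle\theta,X_1\rangle^3$. Let $r_C$ be the least codimension of a real linear subspace on which $C$ vanishes. This number is known as the real slice rank of $C$.

**Theorem 3.** *Under these assumptions, $\Delta_{k,d}(n)\asymp n^{-1/2}$ if $k\le r_C$, and $\Delta_{k,d}(n)=O(n^{-2/3})$ if $k>r_C$.*

**Proof.** Let $\varphi$ now denote the standard normal density in $\mathbb R^d$ or in $\mathbb R$, as appropriate. Uniformly over convex sets, the law of the sum differs by $O(n^{-1})$ from the signed measure with density
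$$\big(1+\tfrac16n^{-1/2}C(-\nabla)\big)\varphi; \tag{9}$$
see [2, §20]. This gives the bound $O(n^{-1/2})$ for all $k$, and settles the case $r_C=0$.

Let $k\le r_C$, and let a mixture be at distance $\eta\le n^{-1/2}$. The vectors orthogonal to all differences of its means form a subspace of codimension less than $r_C$. By compactness of the Grassmannians, this subspace contains a unit vector $\theta$ with $|C(\theta)|\ge c$, where $c>0$ depends only on $C$.

The projection of the mixture on $\theta$ is symmetric about some point $a$. The projection of the sum has distribution function
$$F(x)=\Phi(x)-q(x^2-1)\varphi(x)+O(n^{-1}),\qquad q=C(\theta)/(6\sqrt n).$$
Symmetry gives $|F(a+x)+F(a-x)-1|\le2\eta$ for all $x$. Taking $x=0$, we get $a=O(n^{-1/2})$. Expanding in $a$ then yields
$$|a-q(x^2-1)|\,\varphi(x)\le\eta+O(n^{-1}).$$
The values $x=0$ and $x=1$ give $|q|=O(\eta+n^{-1})$. Hence $\eta\ge c'n^{-1/2}$.

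Now let $k=r_C+1\ge2$, and let $C$ vanish on a subspace $V$ of codimension $r_C$. Choose $a_1,\dots,a_k$ spanning $V^\perp$ with $\sum a_i=0$, and put $l_i(\theta)=\langle a_i,\theta\rangle$. There are quadratic forms $B_i$ such that
$$\frac1k\sum_i(l_i^3+3l_iB_i)=C,\qquad\sum_i(l_i^2+B_i)=0. \tag{10}$$
The first equation is solvable because $C-k^{-1}\sum l_i^3$ vanishes on $V$. Adding one and the same form to all $B_i$ preserves it and allows us to satisfy the second.

Take the mixture $k^{-1}\sum N(\varepsilon a_i,\,I+\varepsilon^2B_i)$ with $\varepsilon=n^{-1/6}$. Its density is a smooth function of $\varepsilon$ near zero, with values in $L^1$. By (10), its moment generating function is
$$e^{|\theta|^2/2}\big(1+\varepsilon^3C(\theta)/6+O(\varepsilon^4)\big).$$
So its density differs from (9) by $O(\varepsilon^4)$ in $L^1$. $\square$

For independent coordinates with nonzero third moments we have $C=\sum c_j\theta_j^3$ and $r_C=\lceil d/2\rceil$. Cancelling the cubes in pairs gives the upper bound. Conversely, write $C$ as a sum of $r_C$ products of a linear and a quadratic form. If $2r_C<d$, these forms have a common nonzero complex zero, and $\nabla C$ vanishes there. This is impossible. Thus exactly $\lceil d/2\rceil+1$ components are needed to improve on the order $n^{-1/2}$.

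We do not claim that the exponent $2/3$ in Theorem 3 is exact.

## 8. Example: the sample variance

The statistic studied in [8] is, up to an affine change, a standardized $\chi^2_{n-1}$ variable. Its third cumulant is $\kappa_3=\sqrt{8/(n-1)}$, and Theorem 1 applies with $n-1$ summands.

A centred two-point law with variance $p$ and with atoms summing to $q$ has cumulants
$$pq,\qquad p(q^2-2p),\qquad pq(q^2-8p)$$
of orders 3, 4 and 5. The first two determine $p$ and $q$, because $2p^3+\kappa_4p-\kappa_3^2=0$ has exactly one positive root. So the four-cumulant mixture of [8] is the mixture (8) with $k=2$.

In the limit, $\nu$ has third cumulant $2$ and fourth cumulant $0$. Its fifth cumulant is then $-6\cdot4^{2/3}$, whereas that of $K$ is zero. Since $\varepsilon=(\kappa_3/2)^{1/3}$ and $\|H_4\varphi\|=3/\sqrt{2\pi}$, Lemma 1 shows that the uniform error of this mixture is asymptotically
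$$\frac{6\cdot4^{2/3}}{120}\cdot\frac3{\sqrt{2\pi}}\,\varepsilon^5=\frac{3\cdot2^{13/6}}{20\sqrt{2\pi}}\,(n-1)^{-5/6}\approx0.269\,(n-1)^{-5/6}. \tag{11}$$
Table 1 compares (11) with the errors computed in [8], which are maxima over tabulated points.

**Table 1**

| $n$ | 25 | 50 | 100 | 201 | 401 |
|---|---|---|---|---|---|
| Edgeworth expansion, from [8] | 0.0047 | 0.0022 | 0.0011 | 0.0005 | 0.0003 |
| Mixture, from [8] | 0.0181 | 0.0131 | 0.0057 | 0.0033 | 0.0019 |
| Formula (11) | 0.0190 | 0.0105 | 0.0058 | 0.0032 | 0.0018 |

The agreement is close except at $n=50$. By Theorem 1, no other choice of two normal components can improve (11) by more than a constant factor.

## НАИЛУЧШЕЕ ПРИБЛИЖЕНИЕ РАСПРЕДЕЛЕНИЯ АСИММЕТРИЧНОЙ СТАТИСТИКИ СМЕСЬЮ k НОРМАЛЬНЫХ РАСПРЕДЕЛЕНИЙ

**Резюме**

Пусть статистика допускает разложения Эджворта всех порядков и $\gamma_3\ne0$. Доказано, что при фиксированном $k$ погрешность наилучшего равномерного приближения смесью $k$ нормальных законов имеет порядок $n^{-(2k+1)/6}$, достигаемый при равных дисперсиях. В симметричном случае порядок равен $n^{-(k+1)/2}$ при $\gamma_4<0$ и $n^{-k}$ при $\gamma_4>0$. Для сумм независимых одинаково распределённых векторов с конечными четвёртыми моментами при условии Крамера найдено наименьшее число компонент, дающее погрешность $o(n^{-1/2})$.
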